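# Optimal Learning Curves for Feature-Subsampled Ensembles on Equicorrelated Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature bagging, each predictor is trained on its own subset of the features and the predictions are averaged. Known learning curves fix the training rule, usually to ridge regression. Here, we determine the smallest mean-squared error attainable by *any* square-integrable training rules. We work in the equicorrelated Gaussian model of Ruben and Pehlevan, with a random teacher, noisy training targets, a fixed number of possibly overlapping subsets, and sample size proportional to dimension. The limiting optimal error solves a system of equations with one order parameter for each set of ensemble members. If readouts are noisy and members have bounded error, no fixed nonlinear combining rule can improve on it by more than the averaged test-time readout noise. For isotropic data with label noise only, the cost of separate training decays as a power of the sample size. The exponent is set by overlaps among many members, on which ridge learning curves do not depend. Finally, for disjoint subsets and moderate data-task alignment, we locate exactly the boundary of the noise-dominated phase under optimal training.

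## 1 Introduction

The random subspace method trains several predictors separately, each on a subset of the features, and combines their outputs [2]. Ruben and Pehlevan [1] computed the learning curves of such ensembles when every member performs ridge regression. In their theory, the features that a member cannot see act as extra label noise, and the masks enter only through their sizes and pairwise overlaps.

This leaves open how much of the error is due to ridge regression and how much is forced by separate training. The Bayes error of the pooled data is a lower bound, but it ignores the masks. Optimizing each member on its own does not settle the question either, since overlapping members can be designed to cancel one another's errors.

Here, we answer this question for the equicorrelated Gaussian model of [1], with noisy training targets and a fixed ensemble size, in the proportional limit. Section 2 gives the optimal learning curve and extends the lower bound to nonlinear combining rules. Section 3 identifies the property of the masks that controls the curve. Section 4 revisits the trade-off between ensembling and subsampling.

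Our contributions, all in this setting, are as follows:

- We prove a lower bound for all square-integrable training rules and construct linear readouts that approach it (Proposition 1).
- We show that a fixed nonlinear combination of noisy readouts with bounded error can gain at most the averaged test-time readout noise (Proposition 2).
- For isotropic data with label noise only, we show that the excess over the Bayes error decays as $\alpha^{-d}$. Here $\alpha$ is the number of examples per feature, and $d$ is the largest integer such that any $d$ features are seen by a common member. There are masks with arbitrarily large $d$ on which every weighted ridge ensemble has excess error of order at least $1/\alpha$ (Propositions 3 and 4).
- For equal disjoint masks and moderate nonzero alignment, we determine exactly when a finite optimally trained ensemble beats the infinite one (Proposition 5).

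**Related works:** Asymptotic errors of least-squares and ridge ensembles are derived in [1, 3, 5], and those of ensembles trained with convex losses in [4]. Tuned infinite ensembles of least-squares fits match tuned ridge regression on isotropic data [3]. At a fixed number of random features, a single tuned model beats a ridge ensemble [6]. Weighted averages of submodels are studied in [7, 8]. All of these works prescribe the form of the members. Lower bounds for feature-distributed regression, such as [9], concern the number of bits exchanged. To our knowledge, the optimum over training rules for overlapping masks was not known.

For one member and independent features, our equations reduce to the Tse–Hanly formula [10]. Our estimator sums over self-avoiding paths, as in [11]. Sohn and Wein [12] use dual certificates, built from latent independent variables, to bound low-degree polynomial estimators. We use the same duality, but our certificate must be orthogonal to every function of a member's data. Proposition 2 uses the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [13].

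## 2 Learning Curves for Optimally Trained Ensembles

### 2.1 Problem Setup

We use the model of [1, Proposition 2]. An input $\psi\in\mathbb R^M$ is drawn from $\mathcal N(0,s[(1-c)I+c\mathbf 1\mathbf 1^\top])$ and observed as $\bar\psi=\psi+\sigma$, with $\sigma\sim\mathcal N(0,\omega^2I)$. The target is

$$y^*(\psi)=\frac{w^*\cdot\psi}{\sqrt M},\qquad w^*=\sqrt{1-\rho^2}\,\mathbb P_\perp w_0+\rho\mathbf 1,\qquad w_0\sim\mathcal N(0,I),$$

where $\mathbb P_\perp$ projects off $\mathbf 1$. There are $P$ independent training examples, with labels $y^\mu=y^*(\psi^\mu)+\epsilon^\mu$ and $\epsilon^\mu\sim\mathcal N(0,\zeta^2)$.

Member $r\in[k]$ has a nonempty feature set $\mathcal A_r$. Its output is corrupted by independent $\mathcal N(0,\eta^2)$ readout noise, written $\xi_r^\mu$ in training and $\xi_r$ at test time. The **view** of member $r$ consists of the targets $y^\mu-\xi_r^\mu$ and the coordinates in $\mathcal A_r$ of the observed training and test inputs.

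A **training rule** is any square-integrable function $f_r$ of this view. It may depend on $M$, on the model parameters and on all the masks. The ridge predictors of [1] are examples. The generalization error is

$$E_g=\mathbb E\Big[\Big(\frac1k\sum_{r=1}^k(f_r+\xi_r)-y^*(\psi)\Big)^2\Big],$$

averaged over the teacher, the data and the noise. Fixed ensemble weights can be absorbed into the $f_r$.

For $U\subseteq[k]$, the **block** $B_U$ is the set of features seen by exactly the members in $U$. We assume throughout that:

- $k$ is fixed, $M\to\infty$, and $P/M\to\alpha\in(0,\infty)$;
- each block is either empty or satisfies $|B_U|/M\to p_U>0$;
- $s>0$, $|\rho|<1$, $\zeta^2+\eta^2>0$, and either $0<c<1$ or $c=\rho=0$.

Sums over $U$ run over the nonempty blocks. We write $\bar\nu_T=\sum_{U\cap T\ne\emptyset}p_U$ for the fraction of features seen by at least one member of $T$.

### 2.2 Main Result

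**Proposition 1.** *Let $b=s(1-c)$, $a=b+\omega^2$ and $\kappa=(1-\rho^2)b^2/a$. For nonempty $T\subseteq[k]$, let*

$$\zeta_T^2=\zeta^2+\frac{\eta^2}{|T|}+\rho^2\Big(\frac a{\bar\nu_T}-b\Big)+(1-\rho^2)\frac{b\,\omega^2}a.\tag{1}$$

*With $v_\emptyset=1$, the equations*

$$\tau_T=\zeta_T^2+\kappa\sum_Up_U\,v_{T\cap U},\qquad v_T=\frac{\tau_T}{\tau_T+\alpha\kappa}\qquad(\emptyset\ne T\subseteq[k])\tag{2}$$

*have a unique positive solution, and*

$$\lim_{M\to\infty}\ \inf_{f_1,\dots,f_k}E_g=E^*\equiv\tau_{[k]}-\zeta^2.$$

*For every $\delta>0$, limiting error at most $E^*+\delta$ is attained by linear readouts whose weights are computable in time polynomial in $M$.*

*Proof.* We solve (2) in order of increasing $|T|$. Given the values on smaller sets, the right side of the equation for $\tau_T$ is a bounded concave function of $\tau_T$ that is positive at zero. It therefore has exactly one positive fixed point.

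Appendix A constructs the estimator in a reduced model. Appendix B proves the matching lower bound, and Appendix C transfers both to the present model. ∎

**Remark 1.** The optimal rule sums over chains that alternate between features and training examples. A chain is used only if some member sees all of its features. The index $T$ records which members have seen the chain so far. Appending a feature from $B_U$ replaces $T$ by $T\cap U$.

**Remark 2.** The members in $T$ can each evaluate the same chain on their own targets. This is why the training readout noise appears in (1) as $\eta^2/|T|$, although the members never communicate.

**Remark 3.** Each step in solving (2) is at most a quadratic equation. The proof does not use the replica method.

### 2.3 Nonlinear Combining Rules

One might hope to beat $E^*$ by replacing the average with a median, a vote or another function of the outputs. Noiseless real outputs can encode entire views, so a lower bound needs some restriction on the outputs. Readout noise and bounded member error suffice.

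**Proposition 2.** *Let $\eta>0$, and suppose that $\sup_M\mathbb E(f_r-y^*)^2<\infty$ for each $r$. For any deterministic measurable functions $\Phi_M:\mathbb R^k\to\mathbb R$,*

$$\liminf_{M\to\infty}\mathbb E\big(\Phi_M(f_1+\xi_1,\dots,f_k+\xi_k)-y^*\big)^2\ \ge\ E^*-\frac{\eta^2}k.$$

*The bound is sharp when $\rho=0$.*

*Proof.* The bound is proved in Appendices B.4 and C. When $\rho=0$, the members constructed for Proposition 1 have bounded second moments. Multiply each by a constant $G$ and divide the average by $G$. This replaces the test-time contribution $\eta^2/k$ by $\eta^2/(kG^2)$, which tends to zero as $G\to\infty$. ∎

## 3 Higher-order overlaps set the exponent of the learning curve

In this section $s=1$, $c=\rho=\omega=\eta=0$ and $\zeta>0$. Let $v_0$ be the Bayes error of a single member that sees every feature, so that

$$\tau_0=\zeta^2+v_0,\qquad v_0=\frac{\tau_0}{\tau_0+\alpha},\qquad \gamma\equiv\frac\alpha{(\tau_0+\alpha)^2}=\frac{v_0(1-v_0)}{\tau_0}<1.$$

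Draw blocks $U_1,U_2,\dots$ independently with probabilities $p_U$, and put $T_m=U_1\cap\dots\cap U_m$. Let $N$ be the first $m$ with $T_m=\emptyset$. Thus $N$ counts the random features drawn until no member sees them all.

**Proposition 3.** *With the convention $\gamma^\infty=0$,*

$$(1-\gamma)(1-v_0)\,\mathbb E\gamma^{N-1}\ \le\ E^*-v_0\ \le\ (1-v_0)\,\mathbb E\gamma^{N-1}.$$

*Proof.* First, $\Delta_T\equiv v_T-v_0\ge0$ by induction on $|T|$. Indeed, if $v_T<v_0$, then (2) and the induction hypothesis give $\tau_T\ge\zeta^2+\tau_T/(\tau_T+\alpha)$. This forces $\tau_T\ge\tau_0$, a contradiction.

Equation (2) gives $E^*-v_0=\mathbb E\Delta_{T_1}$ and, for $T\ne\emptyset$,

$$\Delta_T=\chi\Big(\sum_Up_U\Delta_{T\cap U}\Big),\qquad\chi(x)=\frac{\gamma x}{1+x/(\tau_0+\alpha)}.$$

Since $\chi(x)\le\gamma x$, the process $\gamma^{m-1}\Delta_{T_m}$ stopped at $N$ is a bounded submartingale. As $\Delta_\emptyset=1-v_0$, this gives the upper bound.

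The iterates of $\chi$ are concave, so $\chi^{\circ(m-1)}(\Delta_{T_m})$ stopped at $N$ is a nonnegative supermartingale. The lower bound then follows from

$$\chi^{\circ m}(1-v_0)=\frac{(1-v_0)\gamma^m}{1+\gamma+\dots+\gamma^m}.\qquad∎$$

Suppose that no member sees every feature. Let $d$ be the largest integer such that any $d$ blocks are seen by a common member. As $\alpha\to\infty$ we have $\gamma\sim1/\alpha$, and hence

$$E^*-v_0\sim\Pr(N=d+1)\,\alpha^{-d}.\tag{3}$$

Since $v_0\sim\zeta^2/\alpha$, there are three regimes. If $d=0$, the error has a positive floor. If $d=1$, separate training costs a constant factor. If $d\ge2$, then $E^*/v_0\to1$.

We compare this with ridge ensembles. Let $\nu_{rr'}=\sum_{U\ni r,r'}p_U$. By [1, Proposition 2], which for these bounded spectra is also derived there from [4], the limiting mean product $E_{rr'}$ of the errors of two ridge members satisfies

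$$E_{rr'}+\zeta^2=\frac{1+\zeta^2-\nu_{rr}S_r-\nu_{r'r'}S_{r'}+\nu_{rr'}S_rS_{r'}}{1-\nu_{rr'}S_rS_{r'}/\alpha}.\tag{4}$$

The scalar $S_r$ depends on the ridge parameter $\lambda_r>0$ and satisfies $\nu_{rr}S_r^2<\alpha$. The zero predictor is the limit $\lambda_r\to\infty$, in which $S_r=0$.

**Proposition 4.** *Any linear combination of the $k$ ridge members, with fixed real weights and fixed positive ridge parameters, has limiting error*

$$E_{\rm ridge}\ge v_0+\frac{(1-v_0)^4\,\delta_2}{1+\alpha},\qquad\delta_2\equiv\min_{\pi\in\mathbb R^k}\Big(1-2\sum_r\pi_r\nu_{rr}^2+\sum_{r,r'}\pi_r\pi_{r'}\nu_{rr'}^2\Big).$$

*Proof.* Add the zero predictor, so that the weights $\pi_r$ sum to one. In $L^2(p)$, let $\phi_r(U)=S_r\mathbf 1\{r\in U\}$. Put $G_0=1$ and $G_m=\sum_r\pi_r\phi_r^{\otimes m}$. Expanding the denominator of (4) gives

$$E_{\rm ridge}+\zeta^2=\sum_{m\ge0}\alpha^{-m}\big(\zeta^2\|G_m\|^2+\|G_m\otimes1-G_{m+1}\|^2\big).$$

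Subject to $G_0=1$, this quadratic form is stationary at the constant functions $G_m=(1-v_0)^m$, because $(1-v_0)\tau_0=\alpha v_0$. Its value there is $\tau_0$.

Therefore $E_{\rm ridge}-v_0$ equals the same form evaluated at $G'_m=G_m-(1-v_0)^m$. Keeping two of its terms,

$$E_{\rm ridge}-v_0\ge\|G'_1\|^2+\alpha^{-1}\|G'_1\otimes1-G'_2\|^2\ge\frac{\|G'_2\|^2}{1+\alpha}.$$

Finally, $\delta_2$ is the squared distance from $1$ to the span of the functions $\mathbf 1\{r\in U\cap U'\}$. This span contains $G_2$, so $\|G_2'\|^2\ge(1-v_0)^4\delta_2$. ∎

**Example.** Let $k=2^\ell-1$ with $\ell\ge3$, and index the members by the nonzero vectors $r\in\mathbb F_2^\ell$. Divide the features equally among the vectors $t\in\mathbb F_2^\ell$, and let member $r$ see those with $r\cdot t=0$. A collection of blocks has a common member exactly when its vectors fail to span $\mathbb F_2^\ell$. Hence $d=\ell-1$, and the optimal excess error is of order $\alpha^{-(\ell-1)}$.

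Here $\nu_{rr}=1/2$ and $\nu_{rr'}=1/4$ for $r\ne r'$, so $\delta_2=3/(k+3)$. Every weighted ridge ensemble on these masks therefore has excess error of order at least $1/\alpha$.

Independent random halves, for which $p_U=2^{-k}$, have the same pairwise overlaps and thus the same ridge learning curves. They have $d=0$, so their optimal error has a positive floor. Pairwise overlaps do not determine the optimal curve, or even its exponent.

## 4 The noise-dominated phase survives optimal training

We return to general parameters and divide the features into $k$ equal disjoint subsets, as in [1, Section 5]. Write $E_k^*$ for the optimal error. Following [1], put $H=\eta^2/b$, $W=\omega^2/b$ and $Z=\zeta^2/b$, and call the problem noise-dominated if no finite $k$ beats the limit $k\to\infty$.

**Proposition 5.** *Let $0<c<1$ and $\rho\ne0$, and suppose that $2\rho^2\le1+H+Z$. Then $E_k^*\to E_\infty\equiv b(1-\rho^2+\rho^2W)$ as $k\to\infty$. Some finite $k$ has $E_k^*<E_\infty$ if and only if*

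$$\alpha>\frac{H\rho^2(1+W)^3}{(1-\rho^2)^2}.\tag{5}$$

*Proof.* Let $\tau$ and $v$ be the order parameters of a single member. Equations (1) and (2) give

$$E_k^*=E_\infty+\frac{\eta^2}k-\frac{\alpha\kappa^2}{\tau+\alpha\kappa},$$

$$\tau+\alpha\kappa=\rho^2ak+b\,[1+H+Z-2\rho^2]+\kappa\Big[\alpha-\frac{1-v}k\Big].$$

The first bracket is nonnegative by assumption. The second is positive, because $1-v=\alpha\kappa v/\tau$ and $\tau>\kappa v/k$. Both are bounded in $k$. Hence $k(E_k^*-E_\infty)$ exceeds $\eta^2-\alpha\kappa^2/(\rho^2a)$ for every $k$ and converges to it. This limit is negative exactly when (5) holds. ∎

For ridgeless members, the large-$k$ expansion in [1] has the same limit $E_\infty$ and gives the boundary

$$\alpha=\frac{(1+W)^2\rho^2}{2(1-\rho^2)-H(1+W)}.$$

This curve diverges at a finite readout noise. The optimal boundary (5) is linear in $H$, lies below the curve, and touches it at $H(1+W)=1-\rho^2$. So, under the conditions of Proposition 5 and with $H>0$, no training rule removes the noise-dominated phase. With optimal training, however, enough data leads out of it at every noise level.

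## 5 Conclusion

We determined how far the equicorrelated learning curves of [1] can be lowered by changing the training rule. For a fixed ensemble size and noisy training targets, the answer is the system (2). On isotropic data with suitable overlaps, the gain over ridge regression in excess error is an arbitrarily large power of the sample size.

Our results do not cover general covariances, completely noiseless targets, ensembles that grow with $M$, or combining rules fitted to the training data. General covariances appear to need a new idea, since our lower bound splits the features into independent blocks.

## References

[1] B. S. Ruben and C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *NeurIPS*, 2023. arXiv:2307.03176.

[2] T. K. Ho. The random subspace method for constructing decision forests. *IEEE Trans. Pattern Anal. Mach. Intell.*, 20(8), 1998.

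[3] D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

[4] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance & ensemble of learners: Exact asymptotics for convex losses in high-dimension. *ICML*, 2022.

[5] P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. *ICLR*, 2024.

[6] B. S. Ruben, W. L. Tong, H. T. Chaudhry and C. Pehlevan. No free lunch from random feature ensembles: Scaling laws and near-optimality conditions. *ICML*, 2025.

[7] A. Didisheim, B. Kelly and S. Malamud. Deep regression ensembles. arXiv:2203.05417, 2022.

[8] K. Chen, D. Jiang and X. Zhang. Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203, 2026.

[9] Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.

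[10] D. Tse and S. Hanly. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory*, 45(2), 1999.

[11] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.

[12] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

[13] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45(2), 1992.

## Appendix A: An optimal estimator in a reduced model

### A.1 The reduced model

Let $X\in\mathbb R^{P\times n}$ and $x\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries, with $P/n\to\alpha$. The coordinates form blocks $B_U$ with $|B_U|/n\to p_U$. The teacher $w$ is independent of $(X,x)$ and uniform on the sphere of radius $\sqrt n$. The target is $x\cdot w$.

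Member $r$ sees the blocks $(x_U,X_U)$ with $U\ni r$, and a finite list of label vectors $Xw+\epsilon_{r,i}$. The noise vectors are centered, jointly Gaussian, independent of $(X,x,w)$, and i.i.d. across examples. Their covariance within an example is arbitrary and may depend on $n$.

For $T\ne\emptyset$, let $\epsilon_T$ be the combination of the $\epsilon_{r,i}$ with $r\in T$ that has least variance among those whose coefficients sum to one. We assume that its variance per entry, $\zeta_{T,n}^2$, converges to some $\zeta_T^2>0$. Put

$$z_T=\epsilon_T/\zeta_{T,n}^2,\qquad z_\emptyset=0,\qquad z=z_{[k]}.$$

The first-order condition for least variance is

$$\operatorname{Cov}\big(z_T(\mu),\epsilon_{r,i}(\mu)\big)=1\qquad(r\in T).\tag{6}$$

In Appendices A and B, $\tau_T$ and $v_T$ solve (2) with these $\zeta_T$ and with $\kappa=1$. We show that the least error of a sum of training rules converges to

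$$V\equiv\sum_Up_Uv_U=\tau_{[k]}-\zeta_{[k]}^2.$$

We write $A\approx B$ when $\mathbb E|A-B|^2\to0$, using the Euclidean norm for vectors.

### A.2 Path polynomials

A **word** is a sequence $J=(U_1,\dots,U_m)$ of blocks. Let $J^-$ be $J$ without its last letter, and let $JU$ be $J$ with $U$ appended. Put

$$T(J)=U_1\cap\dots\cap U_m,\qquad\Omega_J=\alpha^m\prod_ip_{U_i}.$$

The empty word has $T(J)=[k]$ and $\Omega_J=1$. Call $J$ **covered** if $T(J)\ne\emptyset$. We abbreviate $v_{T(J)}$ to $v_J$, and likewise for $\tau,\zeta,\epsilon,z$.

For $m\ge1$, define $g_J\in\mathbb R^n$ and $h_J\in\mathbb R^P$ by

$$g_J(j)=\sum_{j_m=j}x_{j_1}X_{\mu_1j_1}X_{\mu_1j_2}\cdots X_{\mu_{m-1}j_m},$$

$$h_J(\mu)=\sum_{\mu_m=\mu}x_{j_1}X_{\mu_1j_1}X_{\mu_1j_2}\cdots X_{\mu_{m-1}j_m}X_{\mu_mj_m}.$$

The sums run over paths $j_1,\mu_1,j_2,\dots$ with distinct features $j_i\in B_{U_i}$ and distinct examples $\mu_i$. For the empty word, $h_J=0$.

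Distinct paths give distinct square-free monomials, which are orthogonal. Counting paths gives

$$\mathbb E|g_J|^2\to\Omega_J/\alpha,\qquad\mathbb E|h_J|^2\to\Omega_J.\tag{7}$$

For the same reason, the scalars $g_J\cdot w$ and $h_J\cdot\epsilon_J$ are all mutually orthogonal. Note that $x\cdot w=\sum_Ug_{(U)}\cdot w$.

**Lemma 1.** *For each fixed nonempty word $J$,*

$$Xg_J\approx h_J+p_{U_m}h_{J^-},\qquad X^\top h_J\approx\alpha g_J+\sum_Ug_{JU}.$$

*Proof.* Multiplication by $X$ or $X^\top$ adds one step to a path with, say, $\ell$ vertices. There are three cases.

1. The step reaches a new vertex. These terms give exactly $h_J$ and $\sum_Ug_{JU}$, respectively.

2. The step returns to the preceding vertex. Summing over the abandoned vertex gives the monomial of the shortened path times a sum of squared entries of $X$. That sum is independent of the monomial. It converges in $L^2$, uniformly over paths, to $p_{U_m}$ or $\alpha$, respectively. Its deviation from the limit is even in every entry of $X$, so the error terms of distinct paths remain orthogonal. By (7), their total mean square is $o(1)$.

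3. The step reaches any other earlier vertex. This gives a square-free monomial with $\ell+1$ factors on $\ell$ vertices, and each such monomial arises at most twice. The total mean square is $O(n^\ell\cdot n^{-\ell-1})$. ∎

### A.3 Coefficients

Set $\theta_J=-1$ for the empty word, and recursively $\theta_J=-\theta_{J^-}(1-v_J)/\alpha$. Then $\theta_J=0$ on uncovered words, and any term containing such a factor is read as zero. For nonempty $J$,

$$\theta_{J^-}+\alpha\theta_J=\theta_{J^-}v_J,\qquad\text{and}\qquad\theta_J\tau_J=-\theta_{J^-}v_J\ \text{ if $J$ is covered}.\tag{8}$$

Let $Q_m=\sum_{|J|=m}\Omega_J\theta_J^2\tau_J$. By (8), the word $JU$ contributes $\Omega_J\theta_J^2p_Uv_{JU}(1-v_{JU})$ to $Q_{m+1}$. Equation (2) then gives

$$Q_m-Q_{m+1}=\sum_{|J|=m}\Omega_J\theta_J^2\Big(\zeta_J^2+\sum_Up_Uv_{JU}^2\Big).\tag{9}$$

Since $\min_T\zeta_T^2/\tau_T>0$, the sequence $Q_m$ decays geometrically from $Q_0=\tau_{[k]}$. Define

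$$e_L=-\sum_{1\le|J|\le L}\big(\theta_{J^-}v_J\,g_J\cdot w+\theta_J\,h_J\cdot\epsilon_J\big).$$

Summing (9) over $m$, and using (7) and orthogonality, we obtain

$$\lim_{L\to\infty}\lim_{n\to\infty}\mathbb Ee_L^2=Q_0-\zeta_{[k]}^2=V,\qquad\lim_{n\to\infty}\mathbb E[e_L\,(x\cdot w)]=V.\tag{10}$$

Only words of length one contribute to the second limit.

### A.4 The estimator

Let

$$\hat y_L=\sum_{1\le|J|\le L}\theta_J\,h_J\cdot(Xw+\epsilon_J).\tag{11}$$

Every member of $T(J)$ can compute $h_J$, and $Xw+\epsilon_J$ is a linear combination of the label vectors of those members. So $\hat y_L$ is a sum of training rules. Each is linear in $x$ and computable in polynomial time for fixed $L$.

Lemma 1 and (8) give

$$x\cdot w-\hat y_L\approx e_L-\sum_{|J|=L}\theta_J\sum_Ug_{JU}\cdot w.$$

The last sum has limiting mean square $\sum_{|J|=L}\Omega_J\theta_J^2=O(Q_L)$. By (10), the limiting error of $\hat y_L$ tends to $V$ as $L\to\infty$.

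This calculation uses only two facts about $w$ and the $\epsilon_T$. They are jointly independent of $(X,x)$, and their second-moment matrices are $(1+o(1))I$ and $(\zeta_T^2+o(1))I$.

## Appendix B: Lower bounds in the reduced model

We construct a random variable close to $e_L$ whose conditional mean given any one view is exactly zero. Exactness is needed because the members may output very large values that cancel in the sum.

### B.1 Variables orthogonal to the pooled data

**Lemma 2.** *The variable*

$$D_J=\Big(1-\frac1n\Big)g_J\cdot w-z\cdot Xg_J+\frac{(g_J\cdot w)(z\cdot Xw)}n$$

*has conditional mean zero given $X$, $x$ and all label vectors. Moreover,*

$$D_J\approx g_J\cdot w-(h_J+p_{U_m}h_{J^-})\cdot z.$$

*Proof.* By (6), the differences $\epsilon_{r,i}-\epsilon_{[k]}$ are independent of $\epsilon_{[k]}$. With $y=Xw+\epsilon_{[k]}$, the posterior density of $w$ on the sphere is therefore proportional to $\exp(-|y-Xw|^2/2\zeta_{[k],n}^2)$. The gradient of this exponent is $X^\top z$.

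The tangent field $g_J-w(g_J\cdot w)/n$ has spherical divergence $-(1-1/n)\,g_J\cdot w$. The divergence theorem gives the first claim.

Given $w$, the variable $g_J\cdot w$ is a Gaussian polynomial of fixed degree with uniformly bounded second moment. By hypercontractivity its fourth moment is also bounded. Since $\mathbb E(z\cdot Xw)^4=O(n^2)$, the last term of $D_J$ has mean square $O(1/n)$. Lemma 1 now gives the second claim. ∎

### B.2 Variables hidden from each member

Let $u_U=w_U/|w_U|$. Resample the component of each block along $u_U$:

$$\tilde X_U=X_U(I-u_Uu_U^\top)+q_Uu_U^\top,$$

where the $q_U\sim\mathcal N(0,I_P/n)$ are fresh and independent. The pairs $Y_U=(x_U,\tilde X_U)$ have i.i.d. $\mathcal N(0,1/n)$ entries. They are independent of one another, of the noise, and of

$$\mathcal H=\big(w,(X_Uu_U)_U\big).$$

The vector $Xw$ is a function of $\mathcal H$, and $X_U$ is a function of $(\mathcal H,Y_U)$. Hence the view of member $r$ is a function of $\mathcal H$, its own noise vectors, and the $Y_U$ with $U\ni r$.

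Let $\tilde h_J$ be $h_J$ evaluated at $(x,\tilde X)$, and put $C_J=\tilde h_J\cdot(z_J-z)$.

**Lemma 3.** *For each fixed nonempty word $J$:*

1. *$C_J\approx h_J\cdot(z_J-z)$.*
2. *$C_J$ has conditional mean zero given any one view.*
3. *$\mathbb E[C_J\prod_r\varphi_r]\to0$, uniformly over functions $\varphi_r$ of the respective views with $|\varphi_r|\le1$.*

*Proof of part 1.* Let $F$ be a polynomial of degree at most $2m$ in independent Gaussian vectors, and let $F^{(i)}$ be its value after resampling the $i$th vector. Each term of its Hermite expansion involves at most $2m$ of the vectors. Therefore

$$\sum_i\mathbb E(F-F^{(i)})^2\le4m\,\mathbb EF^2.$$

Complete $u_U$ to a uniformly random orthonormal basis $(u_i)$ of the block. Apply the inequality to each entry of $h_J$, with the vectors $X_Uu_i$. Since $h_J$ does not depend on $w$, all $i$ contribute equally after averaging over the basis. Resampling along $u_U$ thus changes $h_J$ by $O(1/n)$ in mean square. Treating the blocks in turn gives $\tilde h_J\approx h_J$. The vector $z_J-z$ is independent of both and has i.i.d. centered entries of bounded variance, so the claim follows.

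*Proof of part 2.* Call the following variables **coordinates**: the $Y_U$ for the distinct letters $U$ of $J$ and, if $J$ is covered, the vector $z_J-z$.

Condition on $\mathcal H$ and on the remaining $Y_U$. If $J$ is uncovered, condition also on all the noise. If $J$ is covered, condition instead on the residual of the noise after regression on $z_J-z$. The coordinates remain independent, and $C_J$ has mean zero in each coordinate separately.

Every view omits at least one coordinate. If $r\notin T(J)$, then some letter $U$ of $J$ does not contain $r$, and the view omits $Y_U$. If $r\in T(J)$, then by (6) the noise of member $r$ is uncorrelated with $z_J-z$. It then equals its own residual, and the view omits $z_J-z$. Integrating over the omitted coordinate proves the claim.

*Proof of part 3.* Suppose there are $\ell$ coordinates, and take two independent copies of each. For $\iota\in\{0,1\}^\ell$, let $C_J^\iota$ be computed from the copies selected by $\iota$. Each $\varphi_r$ omits a coordinate. One application of Cauchy–Schwarz per coordinate, followed by Jensen's inequality over the conditioning, therefore gives

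$$\Big|\mathbb E\Big[C_J\prod_r\varphi_r\Big]\Big|^{2^\ell}\le\mathbb E\prod_\iota C_J^\iota.$$

Expand the right side over collections of $2^\ell$ paths, treating $x_j$ as an edge from a common root to $j$. Each path has $2m$ edges, so each collection has expectation $O(n^{-2^\ell m})$.

The expectation vanishes unless every edge is used at least twice. In that case the union of the paths is connected and has at most $2^\ell m$ edges. It thus has at most $2^\ell m$ vertices besides the root. Collections with fewer vertices contribute $O(1/n)$ in total.

In the remaining collections, the union is a tree and each edge is used exactly twice. In a tree, a self-avoiding path from the root that contains the last edge of another contains all of it. So the paths coincide in pairs, and different pairs share no edge and no endpoint.

The two paths in a pair have different $\iota$, so they use different copies of some coordinate. Some independent centered Gaussian entry then occurs exactly once, and the expectation is zero. The right side is therefore $O(1/n)$. ∎

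### B.3 The lower bound for sums

Put $\beta_J=\theta_{J^-}v_J+\theta_J\sum_Up_Uv_{JU}$, and define

$$\Gamma_L=\sum_{1\le|J|\le L}\big(\beta_JC_J-\theta_{J^-}v_JD_J\big).$$

By Lemmas 2 and 3, $\Gamma_L$ has conditional mean zero given any one view. Collecting the coefficients of $h_J\cdot z$ gives

$$\Gamma_L\approx\sum_{1\le|J|\le L}\big(\beta_J\,h_J\cdot z_J-\theta_{J^-}v_J\,g_J\cdot w\big)-\sum_{|J|=L}\theta_J\Big(\sum_Up_Uv_{JU}\Big)h_J\cdot z.$$

If $J$ is covered, then (2) and (8) give $\beta_J=-\theta_J\zeta_J^2$. If it is uncovered, then $z_J=0$ and $\theta_J=0$. The first sum is therefore $\approx e_L$. The second has limiting mean square $O(Q_L)$. By (10),

$$\lim_{L\to\infty}\lim_{n\to\infty}\mathbb E\Gamma_L^2=\lim_{L\to\infty}\lim_{n\to\infty}\mathbb E[\Gamma_L\,(x\cdot w)]=V.\tag{12}$$

Any sum $F$ of training rules has $\mathbb E[\Gamma_LF]=0$. By Cauchy–Schwarz,

$$\mathbb E(x\cdot w-F)^2\ge\frac{\big(\mathbb E[\Gamma_L\,(x\cdot w)]\big)^2}{\mathbb E\Gamma_L^2}.$$

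The right side does not depend on $F$, and it tends to $V$ by (12). ∎

### B.4 The lower bound for nonlinear combinations

Let $O_r=F_r+\xi_r$, where the $F_r$ are training rules with $\mathbb EF_r^2\le K$. Let the $\xi_r$ be independent centered Gaussians whose common variance has a positive limit, and let $\varphi$ be their density.

The best function of $O=(O_r)$ is $\Phi(O)=\mathbb E[x\cdot w\mid O]$, and it satisfies $\mathbb E\Phi^4\le3$. Let $\mathcal K_R=\{o:|o|_\infty\le R,\ |\Phi(o)|\le R\}$. For fixed $L$ and $R$, Lemma 2 and part 3 of Lemma 3 give

$$\mathbb E\big[\Gamma_L\Phi(O)\mathbf 1\{O\in\mathcal K_R\}\big]=\int_{\mathcal K_R}\Phi(o)\,\mathbb E\Big[\Gamma_L\prod_r\varphi(o_r-F_r)\Big]\,do\ \longrightarrow\ 0.$$

The complementary event contributes at most $\|\Gamma_L\|_2\|\Phi\|_4\Pr(O\notin\mathcal K_R)^{1/4}$. By Markov's inequality, this tends to zero as $R\to\infty$, uniformly in $n$.

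Hence $\mathbb E[\Gamma_L\Phi(O)]\to0$. Cauchy–Schwarz and (12) then give $\liminf_n\mathbb E(x\cdot w-\Phi(O))^2\ge V$. ∎

## Appendix C: Reduction of the equicorrelated model

### C.1 Change of variables

Let the columns of $\Pi\in\mathbb R^{M\times n}$ be an orthonormal basis of the vectors that sum to zero on every block, with each column supported in one block. Then $M-n$ is the number of blocks. Define

$$x=\frac{\Pi^\top\bar\psi}{\sqrt{an}},\qquad w=\sqrt n\,\frac{\Pi^\top w^*}{|\Pi^\top w^*|},\qquad t_U=\sum_{j\in B_U}\frac{\psi_j}{\sqrt M},\qquad\bar t_U=\sum_{j\in B_U}\frac{\bar\psi_j}{\sqrt M}.$$

Observing the features in $B_U$ is equivalent to observing $(x_U,\bar t_U)$. Gaussian regression gives

$$\Pi^\top\psi=\frac ba\,\Pi^\top\bar\psi+\sigma',\qquad\sigma'\sim\mathcal N\Big(0,\frac{b\omega^2}aI\Big).$$

The vectors $x$ and $\sigma'$ and the family of block sums are independent. If $m_U$ is the mean of $w^*$ on $B_U$, then

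$$y^*=\sqrt{\kappa_M}\;x\cdot w+R,\qquad\kappa_M=\frac{b^2|\Pi^\top w^*|^2}{aM},\qquad R=\frac{\sigma'\cdot\Pi^\top w^*}{\sqrt M}+\sum_Um_Ut_U.$$

Condition on $\mathcal G=(\kappa_M,(m_U)_U)$. Then $w$ is uniform on the sphere, and $(R,(\bar t_U)_U)$ is Gaussian and independent of $(x,w)$. Give member $r$ the label vectors $y-\xi_r$ and $y-\xi_r+\bar t_U$ for $U\ni r$, all divided by $\sqrt{\kappa_M}$. The training data now form a reduced model.

### C.2 Noise levels

Up to the factor $1/\kappa_M$, the least noise variance available to $T$ is

$$\zeta^2+\frac{\eta^2}{|T|}+\operatorname{Var}\big(R\mid\mathcal G,\ \bar t_U:U\cap T\ne\emptyset\big).\tag{13}$$

We have $\kappa_M\to\kappa$, and the conditional variance of the first term of $R$ tends to $(1-\rho^2)b\omega^2/a$. Both limits hold in $L^1$.

Next, $\mathbb E(m_U-\rho)^2=O(1/M)$ and $\sum_U|B_U|(m_U-\rho)=0$. The common component of the features therefore cancels in $\sum_U(m_U-\rho)t_U$, which has mean square $O(1/M)$. So we may replace $\sum_Um_Ut_U$ by $\rho t$, where $t=\sum_Ut_U$.

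Let $\nu$ be the exact fraction of features seen by $T$, and put $\hat t_T=\nu^{-1}\sum_{U\cap T\ne\emptyset}\bar t_U$. By symmetry, the regression of $t$ on the features seen by $T$ is a multiple of $\hat t_T$. We have

$$\operatorname{Var}t=\operatorname{Cov}(t,\hat t_T)=b+scM,\qquad\operatorname{Var}\hat t_T=\frac a\nu+scM.$$

Consequently,

$$\operatorname{Var}(t-\hat t_T)=\frac a\nu-b,\qquad\operatorname{Var}(t\mid\hat t_T)=\frac{b+scM}{a/\nu+scM}\Big(\frac a\nu-b\Big).\tag{14}$$

If $c>0$, both tend to $a/\bar\nu_T-b$. If $c=0$, then $\rho=0$ and this term is absent. Thus (13) converges in probability to the $\zeta_T^2$ of (1).

The reduced model has limiting noise levels $\zeta_T^2/\kappa$. Its order parameters $v_T$ are therefore those of Proposition 1.

### C.3 Lower bounds

Condition also on the test sums $\bar t_U$ with $U\ne\emptyset$, and let $\hat R$ be the conditional mean of the test value of $R$. Under this conditioning, $R-\hat R$ is independent of the views and of $(x,w)$. By Appendix C.2, its variance converges in probability to $\zeta_{[k]}^2-\zeta^2-\eta^2/k$.

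The functions $(f_r-\hat R)/\sqrt{\kappa_M}$ are training rules in the reduced model. Appendix B applies to every deterministic sequence of reduced models with convergent noise levels. Its bounds therefore hold in probability here, since otherwise a violating deterministic sequence could be extracted.

Adding the test-time readout noise and taking expectations gives

$$\liminf_{M\to\infty}\ \inf_{f_1,\dots,f_k}E_g\ \ge\ \Big(\zeta_{[k]}^2-\zeta^2-\frac{\eta^2}k\Big)+\kappa\sum_Up_Uv_U+\frac{\eta^2}k=E^*.$$

For Proposition 2, both $f_r-y^*$ and $y^*-\hat R$ are bounded in $L^2$. By Markov's inequality, the conditional second moments of the reduced rules are at most $K$ outside an event of probability $O(1/K)+o(1)$. Off that event, Appendix B.4 gives the same bound without the final term $\eta^2/k$. Letting $K\to\infty$ proves Proposition 2.

### C.4 Upper bound

The members do not know $\mathcal G$, so we specify their labels explicitly. For $T\ne\emptyset$, let

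$$y_T^\mu=\frac1{|T|}\sum_{r\in T}(y^\mu-\xi_r^\mu)-\rho\,\hat t_T^{\,\mu}.$$

This is a sum of terms, each known to some member of $T$. By Appendix C.2 and the first identity in (14), $y_T=\sqrt{\kappa_M}\,Xw+\epsilon'_T$, where $\epsilon'_T$ has second-moment matrix $(\zeta_T^2+o(1))I$. The vector $\sqrt{\kappa_M}\,w$ has second-moment matrix $(\kappa+o(1))I$. These vectors are jointly independent of $(X,x)$.

Let the ensemble average be

$$\rho\,\hat t_{[k]}+\sum_{1\le|J|\le L}\theta_J\,h_J\cdot y_{T(J)},$$

with $\hat t_{[k]}$ evaluated on the test input. Each member outputs $k$ times its share of these terms, which is a linear function of its test features.

By Appendix A.4, the sum predicts $\sqrt{\kappa_M}\,x\cdot w$ with a limiting error that tends to $\kappa\sum_Up_Uv_U$ as $L\to\infty$. The test residual $R-\rho\hat t_{[k]}$ is orthogonal to this error, and its mean square tends to $\zeta_{[k]}^2-\zeta^2-\eta^2/k$. Test-time readout noise adds $\eta^2/k$. The total tends to $E^*$, which completes the proof of Proposition 1. ∎
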